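# A Convex Formulation for Mixed Regression with $k$ Components: Optimal Sample Exponents under Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed regression in $\mathbb R^p$ with any fixed number $k\ge2$ of components, where an adversary who has seen the covariates chooses the labels and the noise. We give a semidefinite program that recovers the regressors from $\tilde O(p^{k/2})$ samples under every anti-concentrated sub-Gaussian design. Recovery is exact without noise and has minimax optimal error otherwise. For the standard Gaussian design we lower the exponent to $\max\{1,(k-1)/2\}$. We prove statistical query and low-degree lower bounds that *match both exponents*, although $O(p)$ samples suffice information-theoretically.

## 1 Introduction

In *mixed linear regression*, each response is produced by one of $k$ unknown regressors in $\mathbb R^p$:
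$$y_i=\langle x_i,\beta^*_{z_i}\rangle+e_i,\qquad i=1,\dots,n,$$
where the label $z_i\in[k]$ is hidden. For fixed $k$, exhaustive search finds the regressors from $O(p)$ samples. The question is how many samples a polynomial-time method needs.

For $k=2$, Chen, Yi and Caramanis [6] showed that $O(p)$ samples are enough. Their convex program searches for the quadratic $(y-\langle x,\beta_1^*\rangle)(y-\langle x,\beta_2^*\rangle)$, which vanishes on every noiseless sample, whatever its label. They asked whether this framework extends beyond two components, and how to understand its advantage over methods based on third-order tensors.

Later work handles many components by other means, mostly assuming that the covariates in each class are Gaussian or that a known rule assigns the labels. A vanishing polynomial needs no model for the labels. This matters, because labels depend on the covariates in mixtures of experts, in piecewise linear models and under self-selection. We take up both questions of [6] with arbitrary labels, and determine the sample exponent for every $k$.

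**Contributions.** Fix $k\ge2$, and suppose each label occurs in a constant fraction of the samples.

- We give one convex program that works with $\tilde O(p^{k/2})$ samples under any unknown, anti-concentrated sub-Gaussian design. Its error is
$$\|\hat\beta_b-\beta_b^*\|_2\lesssim \|e\|_2/\sqrt n,\qquad b=1,\dots,k,$$
and it tolerates a small constant fraction of grossly corrupted responses. Iterating it removes all assumptions on the norms and separation of the regressors.
- For the standard Gaussian design, $k$ components cost only as much as $k-1$. Three components need $O(p)$ samples, and $k\ge4$ components need $\tilde O(p^{(k-1)/2})$.
- Neither exponent can be improved by statistical query algorithms or low-degree tests. In these models of computation, the linear sample complexity of [6] cannot extend past two components for general designs, or past three for the Gaussian design. The next component costs $p^{3/2}$ samples, the price usually associated with third-order tensors.

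## 2 Related Work and Contributions

When the covariates in each class are Gaussian, Li and Liang [21] obtain nearly linear sample complexity for fixed $k$. The dependence on $k$ has since become quasi-polynomial [11] and then polynomial [3]. Efficient methods also exist for Gaussian covariates when the largest outcome is the one observed [7, 14, 29]. Our lower bounds show that such results depend on their models for the labels.

Less is known for arbitrary labels. The algebraic method of Vidal and coauthors [26, 27] fits the vanishing polynomial by linear algebra, which takes order $p^k$ samples. Exact switching regression takes time exponential in $p$ [19]. The convex program of Hand and Joshi [17] requires the data to satisfy a well-separation condition. List-decodable regression [18, 23] uses $p^{\mathrm{poly}(1/w)}$ samples for classes of relative size $w$. To our knowledge, no efficient method was known to improve on $p^k$ for general $k$ in our setting.

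Damian and coauthors [8, 9] express the sample complexity of Gaussian index models through a *generative exponent*. They assume a Gaussian design and independent responses that depend on boundedly many directions. Our convex program needs none of these assumptions. Our lower bounds use the hidden-direction calculations of [9, 12, 13], and the new ingredient there is the instance.

Several other tools are borrowed. Sum-of-squares relaxations of the tensor nuclear norm appear in [1, 22]. Lemma 3 is an analogue, for our relaxation, of the weak decomposability found by Yuan and Zhang [28]. We treat odd orders by the Cauchy–Schwarz and decoupling argument of [1, 15], and reach general designs through the certifiability theorem of [10]. Factoring by differentiation comes from [26], and Lemma 6 adapts the filtered PCA of [5].

## 3 Main Results

### 3.1 Problem Set Up

A *form* is a homogeneous polynomial on $\mathbb R^p$, where $p\ge3$. We identify a form $H$ of degree $m$ with the symmetric tensor satisfying $H(x)=\langle H,x^{\otimes m}\rangle$, and write $\|H\|_F$ for its Frobenius norm.

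The covariates $x_1,\dots,x_n$ are independent copies of a random vector $x$. The design is *regular* with constant $K$ if, for all $t>0$:

- **(A1)** $\mathbb P(|\langle x,v\rangle|>t)\le 2e^{-t^2/K^2}$ for every unit vector $v$;
- **(A2)** $\mathbb P(|H(x)|\le t)\le Kt^{1/K}$ for every form $H$ of degree between $1$ and $k$ with $\|H\|_F=1$.

An *instance with parameters* $(k,w,\varepsilon,\eta)$ and regressors $\theta^*=(\beta_1^*,\dots,\beta_k^*)$ consists of a set $O\subseteq[n]$ and responses $(y_i)_{i\in O}$ for which there are disjoint classes $I_1,\dots,I_k\subseteq O$ with
$$|I_b|\ge wn,\qquad |y_i-\langle x_i,\beta_b^*\rangle|\le\eta\ \ (i\in I_b),\qquad \Big|O\setminus\bigcup_b I_b\Big|\le\varepsilon n .$$
Indices of $O$ outside the classes are *outliers*. The instance is *complete* if $O=[n]$. It is *$\alpha$-separated* if the regressors lie in the unit ball and have pairwise distances at least $\alpha$.

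The estimator sees $(x_i,y_i)_{i\in O}$ and knows $n,k,w,K$ and, where relevant, $\alpha$. It knows neither $\eta$ nor the law of $x$. Its error is
$$\rho(\hat\theta,\theta^*)=\min_{\pi\in S_k}\max_b\|\hat\beta_{\pi(b)}-\beta_b^*\|.$$

We optimize over tuples $T=(T_1,\dots,T_k)$, where $T_m$ is a form of degree $m$. Define $P_T$ and the target $T^*$ by
$$P_T(x,y)=y^k+\sum_{m=1}^k y^{k-m}T_m(x),\qquad P_{T^*}(x,y)=\prod_{b=1}^k\big(y-\langle x,\beta_b^*\rangle\big).$$
An estimate of $T^*$ is converted into regressors as follows.

> **Algorithm 1 (From forms to regressors).** The input is $\hat T$, with $\hat T_2=0$ if $k=1$.
> 1. Let $U$ be the span of the top $\min\{k,p\}$ eigenvectors of $\hat J=\hat T_1\hat T_1^\top-2\hat T_2$.
> 2. From a $1/(6k^3)$-net of the unit sphere of $U$, choose $a$ to maximize the smallest distance between the roots $t_1,\dots,t_k$ of $y\mapsto P_{\hat T}(a,y)$.
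> 3. Output the vectors $-\nabla_xP_{\hat T}(a,t_b)/\partial_yP_{\hat T}(a,t_b)$, projected onto the unit ball. Output zeros if the roots are not real and distinct.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and set
$$N_1(p)=N_2(p)=p,\qquad N_k(p)=p^{k/2}\log^{3/2}p\quad(k\ge3).$$
Fix a failure probability $\nu>0$. *Constants* are positive and depend only on $k,w,K,\nu$ and, when separation is assumed, on $\alpha$. The symbol $\lesssim$ hides a constant, and $C$ may change from line to line.

### 3.2 General Designs

For $m\ge2$, let $\mathcal P_m$ be the span of the monomials of degrees $2,\dots,2m-2$ in a variable $u\in\mathbb R^p$. Let $\mathcal C_m\subset\mathcal P_m$ be the cone of polynomials
$$s_0+(1-\|u\|^2)s_1,$$
where $s_0,s_1$ are sums of squares that vanish at the origin and have degrees at most $2m-2$ and $2m-4$, respectively. A linear functional on $\mathcal P_m$ is *admissible* if it is nonnegative on $\mathcal C_m$. Evaluation at a point of the unit ball is an example. For a form $H$ of degree $m$, define
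$$\|H\|_\circ=\min\Big\{(L_++L_-)(\|u\|^2):\ H(x)=(L_+-L_-)(\langle x,u\rangle^m),\ \ L_\pm\text{ admissible}\Big\}.$$

Admissibility says that two moment matrices are positive semidefinite. It implies $|L(f)|\le L(\|u\|^2)$ for every monomial $f\in\mathcal P_m$. Since powers of linear forms span all forms, the minimum is attained and defines a norm.

Our convex program is
$$\min_T\quad \frac1n\sum_{i\in O:\ |y_i|\le R}|P_T(x_i,y_i)|\;+\;\lambda\sum_{m=2}^k\|T_m\|_\circ .\tag{1}$$
For $m=2$, $\|\cdot\|_\circ$ is the nuclear norm. For $k=2$, (1) is therefore a penalized and truncated version of the $\ell_1$ program in [6].

**Theorem 1 (General designs).** *There are constants $R,\lambda,\varepsilon,\eta_0,C$ with the following property. If the design is regular and $n\ge CN_k(p)$, then with probability at least $1-\nu$, simultaneously for all $\alpha$-separated instances with parameters $(k,w,\varepsilon,\eta)$ and $\eta\le\eta_0$, every solution $\hat T$ of (1) satisfies*
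$$\sum_{m=1}^k\|\hat T_m-T_m^*\|_F\le C\eta .$$

**Theorem 2 (Estimating the regressors).** *On the same event, for all such instances with any $\eta\ge0$, program (1) followed by Algorithm 1 gives $\rho(\hat\theta,\theta^*)\lesssim\eta$.*

**Corollary 1 (Exact recovery).** *If $\eta=0$, the regressors are recovered exactly, despite $\varepsilon n$ arbitrary responses.*

**Discussion of assumptions.**

(1) The event concerns only the covariates. The regressors, labels, noise, outliers and missing samples may all be chosen after the covariates are drawn.

(2) Some anti-concentration is necessary. If $\mathbb P(\langle x,v\rangle=0)>w$ for some $v\ne0$, a whole class can be placed in $v^\perp$, and its regressor is not identifiable. The weaker fourth-moment condition of [6] suffices there because the labels are fixed before the design is drawn.

(3) Let $G\sim\mathcal N(0,I)$. Carbery and Wright [4] show that $\mathbb P(|f(G)|\le t\|f(G)\|_{L^2})\le Cmt^{1/m}$ for polynomials $f$ of degree $m$. The top Hermite component gives $\|H(x_0+cG)\|_{L^2}\ge c^m\|H\|_F$ for fixed $x_0$. Hence $x_0+cG$ is regular for every independent sub-Gaussian $x_0$ and fixed $c>0$. Regularity also survives mixing and multiplication of the law by a bounded density.

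(4) The parameter $\eta$ is only a quantile of the noise. For any $e\in\mathbb R^n$, at most $\varepsilon n$ entries exceed $\|e\|_2/\sqrt{\varepsilon n}$ in absolute value. Counting these as outliers, and halving $w$, gives the bound in the introduction.

**Optimality of the error.** By Lemma 1 below, translating all regressors by a vector of length $c\eta$ changes all but $\varepsilon n$ noiseless responses by at most $\eta$. The same data then fit both tuples. So no estimator has worst-case error of smaller order than $\eta$. This is the two-point argument of [6].

### 3.3 Gaussian Design

Gaussian tails reveal one regressor approximately from $O(p)$ samples, whatever the labels. The other $k-1$ can then be passed to (1).

**Theorem 3 (Gaussian design).** *Let $k\ge2$ and $x\sim\mathcal N(0,I_p)$. There are constants $\varepsilon,C$ and a polynomial-time estimator with the following property. If $n\ge CN_{k-1}(p)$, then with probability at least $1-\nu$, it satisfies $\rho(\hat\theta,\theta^*)\le C\eta$ on all complete $\alpha$-separated instances with parameters $(k,w,\varepsilon,\eta)$.*

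### 3.4 Removing the Separation

When regressors may coincide, their multiplicities are not identifiable. We therefore ask that each one be close to some output:
$$\rho_1(\hat\theta,\theta^*)=\max_b\min_c\|\hat\beta_c-\beta_b^*\|.$$
This equals $\rho$ once it is smaller than half the separation.

**Theorem 4 (Arbitrary regressors).** *There are constants $\varepsilon,C$, depending only on $k,w,K,\nu$, and an iterative estimator with polynomial-time rounds such that the following holds. If the design is regular and $n\ge CN_k(p)$, then with probability at least $1-\nu$, on all instances with parameters $(k,w,\varepsilon,\eta)$, the $k$-tuple produced after $t$ rounds satisfies*
$$\rho_1(\hat\theta,\theta^*)\le C\eta+2^{-t}\max_b\|\beta_b^*\|.$$
*For $k\ge2$, the standard Gaussian design and complete instances, $n\ge CN_{k-1}(p)$ suffices.*

### 3.5 Computational Lower Bounds

Lemma 2 below shows that exhaustive search has error $O(\eta)$ with $O(p)$ samples, so any further obstruction is computational. We establish it in two standard restricted models. We do not claim a lower bound against all polynomial-time algorithms.

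A *statistical query algorithm with sample parameter $n$* [13] submits functions $f$ with values in $[0,1]$. It receives $a=\mathbb Ef(x,y)$ up to an adversarial error of $\max\{1/n,\sqrt{a(1-a)/n}\}$.

**Theorem 5 (Lower bounds).** *Fix $k\ge2$ and $m\in\{k,k-1\}$. There are $\alpha,w,K$, depending only on $k$, such that for every $p$ and $\eta\in[0,1]$ there are laws $\mathbb P_v$ of $(x,y)$, indexed by unit vectors $v$, with these properties:*

- *$y=\langle x,\beta_z^*\rangle+e$, where $|e|\le\eta$, the $k$ regressors are $\alpha$-separated, and each label has probability at least $2w$;*
- *the design is regular if $m=k$, and is exactly $\mathcal N(0,I_p)$ if $m=k-1$;*
- *the law of $y$ does not depend on $v$.*

*Let $\mathbb P_0$ be the product of $\mathcal N(0,I_p)$ and this law of $y$. Fix $\zeta\in(0,1)$, let $n\le p^{m/2-\zeta}$, and let $p\to\infty$.*

1. *Suppose $\eta\ge1/p$. Any statistical query algorithm with sample parameter $n$ that attains $\rho\le1/3$ with probability at least $1/2$ for every $v$ makes at least $\exp(p^{\zeta/m}/8)$ queries.*
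2. *Let $f\in L^2(\mathbb P_0^n)$ be a polynomial of degree at most $p^{\zeta/m}$ in the covariates, with arbitrary dependence on the responses. For uniformly random $v$,*
$$\big|\mathbb E_v\mathbb E_{\mathbb P_v^n}f-\mathbb E_{\mathbb P_0^n}f\big|\le o(1)\cdot\operatorname{Var}_{\mathbb P_0^n}(f)^{1/2}.$$

With high probability, a large sample from $\mathbb P_v$ is a complete instance without outliers. Thus $m=k$ matches Theorem 2, and $m=k-1$ matches Theorem 3 for $k\ge3$.

### 3.6 Implications for Gated and Piecewise Linear Models

**Corollary 2.** *Let $(x_i,z_i,e_i)$ be i.i.d. with a regular design, $\mathbb P(z=b)\ge3w$ for all $b$, and $\mathbb Ee^2\le\sigma^2$. Their joint law is otherwise arbitrary. Then $\alpha$-separated regressors can be estimated with error $O(\sigma)$, with probability at least $1-\nu$, in polynomial time from $O(N_k(p))$ samples. For the standard Gaussian design, $O(N_{k-1}(p))$ samples suffice.*

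Indeed, by the Chebyshev and Hoeffding inequalities the sample is an instance with $\eta=\sigma\sqrt{2/\varepsilon}$, where we may assume $\varepsilon\le w$.

The corollary covers mixtures of linear experts with any gate, and self-selection by any rule. It also gives exact recovery of the slopes of a possibly discontinuous function with $k$ linear pieces, whose regions have arbitrary shapes.

### 3.7 Scalability

Program (1) is a semidefinite program with matrices of side $O(p^{k-1})$, so it can be solved to additive accuracy $\xi$ in time polynomial in $n$ and $\log(1/\xi)$ for fixed $k$. By (5) below, such a solution adds $O(\xi)$ to the error. We have not optimized the constants, and those in Theorems 3 and 4 grow very quickly with $k$.

## 4 Proof Outline

### 4.1 Notation and Preliminaries

The four lemmas of this section are proved in Appendix F. Each probabilistic statement is used for boundedly many parameter values, so we do not track the division of $\nu$ among them.

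**Lemma 1.** *For each $\delta>0$ there are $M(\delta)\ge1$ and $C$ such that, if $n\ge Cp$, the following holds with probability at least $1-\nu$. For every $v\in\mathbb R^p$, all but $\delta n$ indices satisfy*
$$\|v\|/M(\delta)\le|\langle x_i,v\rangle|\le M(\delta)\|v\|.$$

For $\theta=(\beta_1,\dots,\beta_k)$, let $Q(\theta)$ be the least $t\ge0$ such that $\min_c|y_i-\langle x_i,\beta_c\rangle|>t$ for at most $wn/2$ indices $i\in O$. Write $\rho_1(\theta)=\rho_1(\theta,\theta^*)$ and $M_0=M(w/(4k))$.

**Lemma 2.** *On the event of Lemma 1, if $\varepsilon\le w/4$, then*
$$\rho_1(\theta)/M_0-\eta\le Q(\theta)\le M_0\rho_1(\theta)+\eta .$$
*Hence a minimizer $\hat\theta$ of $Q$ over a list of tuples satisfies $\rho_1(\hat\theta)\le M_0^2\rho_1(\theta)+2M_0\eta$ for every $\theta$ in the list.*

The analysis uses a second norm. An *atom* is a product of unit linear forms, or a form $G$ of degree at least two with $\|G\|_\circ\le1$ multiplied by zero or more unit linear forms. For $H$ of degree $m$, let
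$$\|H\|_\dagger=\inf\Big\{\sum_l|c_l|:\ H=\sum_lc_lA_l,\ \ A_l\text{ atoms of degree }m\Big\}.$$
This is the Euclidean norm in degree one, and it dominates the nuclear norm in degree two. By construction,
$$\|\langle\cdot,v\rangle H\|_\dagger\le\|v\|\,\|H\|_\dagger .\tag{2}$$

### 4.2 Upper Bounds for General Designs: Proof Outline

Write $H_m=\hat T_m-T_m^*$. There are three steps.

**(1)** The penalty grows in proportion to $\|H_m\|_\dagger$, up to a Frobenius term.

**Lemma 3.** *Let $2\le m\le k$. Let $S$ be a form of degree $m$ that depends only on the projection of $x$ onto a subspace of dimension at most $k$. For every form $H$ of degree $m$,*
$$\|S+H\|_\circ-\|S\|_\circ\ge(k+1)^{-k}\|H\|_\dagger-C_k\|H\|_F .$$

**(2)** The loss grows in proportion to the Frobenius error. We restrict $P_{\hat T}-P_{T^*}$ to the $k$ true hyperplanes, apply the next lemma on each, and interpolate between them. The lemma holds for all subsets of the sample, which is why the labels can be arbitrary.

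**Lemma 4.** *There is a constant $c_0$ such that, for every $\delta>0$, there are $\varepsilon,C>0$ with the following property. If $n\ge CN_k(p)$, then with probability at least $1-\nu$, all forms $H$ of degree between $1$ and $k$ and all $S\subseteq[n]$ satisfy:*

- *(a) $\frac1n\sum_{i\in S}|H(x_i)|\ge c_0\|H\|_F-\delta\|H\|_\dagger$ if $|S|\ge wn/4$;*
- *(b) $\frac1n\sum_{i\in S}|H(x_i)|\le\delta\|H\|_\dagger$ if $|S|\le2\varepsilon n$;*
- *(c) $\frac1n\sum_{i=1}^n|H(x_i)|\le C\|H\|_\dagger$.*

**(3)** For a small constant $\lambda$, the gain in each of the first two steps pays for the error term in the other.

Theorem 4 applies Theorem 2 at successively finer scales. Nearly equal regressors are merged, and their differences count as noise. The samples of distant regressors are mostly dropped, and the rest count as outliers.

### 4.3 Upper Bounds for Gaussian Design: Proof Outline

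Suppose no regressor is close to a known subspace $U$. Then a constant fraction of covariates have a small projection onto $U$ and yet force a large response under every label. The second moment matrix of such samples reveals new directions correlated with the regressors. After boundedly many rounds, $U$ nearly contains one regressor, which we locate by searching a net.

### 4.4 Lower Bounds: Proof Outline

Take all regressors parallel to a hidden vector $v$. Given a nonzero response, $m$ nonzero regressors leave $m$ possible values for $\langle x,v\rangle$. We use quadrature weights as label probabilities, so that these values match $m-1$ Gaussian moments. For a general design, $m=k$. To make the design exactly Gaussian, we spend one component, with regressor zero, on the remaining mass.

## 5 Conclusion

The vanishing-polynomial formulation extends to every number of components and needs no assumption on how labels arise. Its sample exponent $k/2$ matches the statistical query and low-degree bounds, and a Gaussian design saves exactly one component.

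Three questions remain. Under stochastic noise our error is of the order of the noise level, and the optimal rates of consistent estimation with arbitrary labels are not determined here. The best dependence on $w$ and $\alpha$ is open. It would also be valuable to derive the lower bounds by reduction from a standard hard problem.

# Appendix

## A Proof of Theorem 2

**Lemma 5.** *Given at most $k^2$ vectors $d_j$ in a Euclidean space of dimension between $1$ and $k$, some unit vector $a$ satisfies $|\langle a,d_j\rangle|\ge\|d_j\|/(3k^3)$ for all $j$.*

*Proof.* Let $g$ be standard Gaussian. The probability that $|\langle g,d_j\rangle|<\|d_j\|/(2k^2)$ for some $j$ is below $0.4$, and $\mathbb P(\|g\|^2>2k)\le1/2$. Normalize a $g$ outside both events. ∎

Let $\xi=\sum_m\|\hat T_m-T_m^*\|_F$. Since $\rho\le2$ always, by Theorem 1 it suffices to prove $\rho\lesssim\xi$ when $\xi$ is below a small constant. The case $k=1$ is immediate.

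Newton's identity gives $T_1^*T_1^{*\top}-2T_2^*=\sum_b\beta_b^*\beta_b^{*\top}$, and $\hat J$ is within $C\xi$ of this matrix. By Weyl's inequality, each unit $v\perp U$ has $v^\top\hat Jv\le C\xi$, and hence $\sum_b\langle v,\beta_b^*\rangle^2\le2C\xi$. The projections of the regressors onto $U$ therefore have pairwise distances at least $\alpha/2$.

By Lemma 5, for some net point $a$ the numbers $t_b^*=\langle a,\beta_b^*\rangle$ have pairwise distances at least $\gamma=\alpha/(12k^3)$. At every unit vector $a$, these numbers are the roots of $P_{T^*}(a,\cdot)$, whose coefficients are within $\xi$ of those of $P_{\hat T}(a,\cdot)$. The roots of monic polynomials with bounded coefficients depend uniformly continuously on the coefficients. So for small $\xi$, the selected $a$ has true gaps at least $\gamma/2$.

It follows that $|\partial_yP_{T^*}(a,t_b^*)|\ge(\gamma/2)^{k-1}$. Thus $P_{\hat T}(a,\cdot)$ changes sign within $C\xi$ of each $t_b^*$, which accounts for all its roots. Finally,
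$$\beta_b^*=-\nabla_xP_{T^*}(a,t_b^*)\big/\partial_yP_{T^*}(a,t_b^*).$$
Since $\|\nabla H(a)\|\le m\|H\|_F$ for forms of degree $m$, the algorithm computes the numerator and denominator to within $C\xi$. Projection onto the unit ball does not increase the error. ∎

## B Proof of Theorem 1

Let $T$ be any tuple of forms, and put
$$H_m=T_m-T_m^*,\qquad F=\sum_m\|H_m\|_F,\qquad F_\dagger=\sum_m\|H_m\|_\dagger .$$

### B.1 Step (1): Growth of the Penalty

Each $T_m^*$ depends only on the projection of $x$ onto the span of the regressors. Lemma 3 and the identity $\|H_1\|_\dagger=\|H_1\|_F$ give
$$\sum_{m\ge2}\big(\|T_m\|_\circ-\|T_m^*\|_\circ\big)\ge(k+1)^{-k}F_\dagger-C_1F,\tag{3}$$
where $C_1$ depends only on $k$.

### B.2 Step (2): Growth of the Loss

Write $\ell_b(x)=\langle x,\beta_b^*\rangle$ and $\Delta=P_T-P_{T^*}$. Then $D_b(x)=\Delta(x,\ell_b(x))$ is a form of degree $k$, and $\|D_b\|_\dagger\le F_\dagger$ by (2).

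Let $V=\prod_{b<c}(\ell_b-\ell_c)$. As $\Delta$ has degree at most $k-1$ in $y$, Lagrange interpolation gives
$$V\Delta=\sum_bD_b\cdot\frac{V}{\prod_{c\ne b}(\ell_b-\ell_c)}\cdot\prod_{c\ne b}(y-\ell_c).$$
Each fraction is, up to sign, a product of differences $\ell_c-\ell_{c'}$. For forms $G,G'$ of degrees $a,a'$, Bombieri's inequality [2] states that
$$\tbinom{a+a'}{a}^{-1/2}\|G\|_F\|G'\|_F\le\|GG'\|_F\le\|G\|_F\|G'\|_F .$$
Comparing coefficients of $y^{k-m}$ therefore gives $\alpha^{k(k-1)/2}\|H_m\|_F\le C_k\sum_b\|D_b\|_F$. Hence $\sum_b\|D_b\|_F\ge c_1F$, where $c_1>0$ depends only on $k$ and $\alpha$.

Apply Lemma 4 with a $\delta$ to be chosen below, taking $\varepsilon\le w/4$. Set $R=M(w/2)+1$ and $R'=M(\varepsilon/k)$, and assume $\eta\le1$. Let $B$ consist of the outliers and the indices with $\max_b|\ell_b(x_i)|>R'$. Let
$$J_b=\{i\in I_b\setminus B:\ |\ell_b(x_i)|\le R-1\}.$$
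Lemma 1 gives $|B|\le2\varepsilon n$ and $|J_b|\ge wn/4$. Every index of $J_b$ appears in the sum in (1). For the indices in that sum, we have three bounds at $(x_i,y_i)$.

- If $i\notin B$, then $|P_{T^*}|\le\eta(R+R')^{k-1}$, so $|P_T|-|P_{T^*}|\ge|\Delta|-2\eta(R+R')^{k-1}$.
- If $i\in J_b$, then $|\Delta|\ge|D_b(x_i)|-kR^k\eta\sum_m|H_m(x_i)|$.
- If $i\in B$, then $|P_T|-|P_{T^*}|\ge-R^k\sum_m|H_m(x_i)|$.

Summing and using the three parts of Lemma 4, the loss at $T$ exceeds the loss at $T^*$ by at least
$$c_0c_1F-\big((k+R^k)\delta+CkR^k\eta\big)F_\dagger-2(R+R')^{k-1}\eta .\tag{4}$$

### B.3 Step (3): Combining the Bounds

The constants $c_0,c_1,C_1,R$ do not depend on $\delta$. Set $\lambda=c_0c_1/(2C_1)$. Choose $\delta$, and then $\eta_0\le1$, so that the factor multiplying $F_\dagger$ in (4) is at most $\lambda(k+1)^{-k}$ for $\eta\le\eta_0$. Adding $\lambda$ times (3) to (4), the objective of (1) satisfies
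$$\operatorname{obj}(T)-\operatorname{obj}(T^*)\ge\tfrac12c_0c_1F-2(R+R')^{k-1}\eta .\tag{5}$$
The left side is nonpositive at $T=\hat T$, which proves the theorem. ∎

## C Proof of Theorem 3

**Lemma 6.** *Let the design be standard Gaussian. For every $\zeta\in(0,1)$ there are $D,\varepsilon,C>0$ such that, if $n\ge Cp$, the following holds with probability at least $1-\nu$. On every complete instance with $\|\beta_b^*\|\le1$ for all $b$, $\eta\le1$ and at most $\varepsilon n$ outliers, a polynomial-time procedure finds a subspace $U$ with $\dim U\le D$ and $\min_b\operatorname{dist}(\beta_b^*,U)\le\zeta$.*

*Proof.* Set
$$A=162k^6/\zeta^2,\quad d=\lceil20kA\rceil,\quad D=d^2,\quad \tau^2=2D,\quad \gamma=e^{-A\tau^2}/8,\quad\varepsilon=\gamma/2 .$$
Write $\Pi_U$ for the orthogonal projection onto $U$. Start from $U=\{0\}$ and repeat the following round $d$ times. Form
$$S=\{i:\ |y_i|\ge3\tau,\ \|\Pi_Ux_i\|\le\tau\},\qquad \Gamma=\frac1{|S|}\sum_{i\in S}\Pi_{U^\perp}x_ix_i^\top\Pi_{U^\perp},$$
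with $\Gamma=0$ if $S$ is empty. Let $E\perp U$ be spanned by eigenvectors for the $d$ largest nonzero eigenvalues of $\Gamma$, or for all nonzero eigenvalues if there are fewer. Replace $U$ by $U+E$.

We use two events. The first is that every set
$$\mathcal A=\{x:\ \|\Pi_Ux\|\le\tau,\ \min_{b\le k}|\langle x,v_b\rangle|\ge5\tau\},\qquad\dim U\le D,\quad v_b\in\mathbb R^p,$$
has empirical frequency within $\gamma/2$ of its probability. These sets are defined by $k+1$ quadratic inequalities in $(D+k)p$ parameters. Their VC dimension is therefore $O(p)$ [16], and $n\ge Cp$ suffices.

The second event is that
$$\sum_{i\in S}\|\Pi_Ex_i\|^2\le5A\tau^2|S|\quad\text{for all }S\subseteq[n]\text{ with }|S|\ge\gamma n\text{ and all }E\text{ with }\dim E\le d.\tag{6}$$
To prove it, fix $S$ of size $s\ge\gamma n\ge p$, and let $X_S$ have rows $x_i^\top$, $i\in S$. The function $\sup_E\|X_S\Pi_E\|_F$ is 1-Lipschitz and has mean at most $\sqrt d(\sqrt s+\sqrt p)\le2\sqrt{ds}$. It exceeds its mean by $(2s\log(e^2/\gamma))^{1/2}$ with probability at most $(\gamma/e^2)^s$. There are at most $(e/\gamma)^s$ sets of size $s$. Since $8d+4\log(e^2/\gamma)\le5A\tau^2$, (6) fails with probability at most $2e^{-\gamma n}$.

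Now consider a round in which all the vectors $v_b=\Pi_{U^\perp}\beta_b^*$ have norm above $\zeta$. By Lemma 5, their span contains a point $h$ with $\|h\|=18k^3\tau/\zeta$ and $|\langle h,v_b\rangle|\ge6\tau$ for all $b$. Shifting a centered ball by $h$ multiplies its Gaussian measure by at least $e^{-\|h\|^2/2}$. So the projection of $x$ onto this span lies within $\tau$ of $h$ with probability at least $\frac12e^{-A\tau^2}$. Independently, $\|\Pi_Ux\|\le\tau$ with probability at least $1/2$. Thus $\mathbb P(\mathcal A)\ge2\gamma$.

Every non-outlier with $x_i\in\mathcal A$ has $|y_i|\ge5\tau-\tau-1\ge3\tau$. Hence $|S|\ge\gamma n$, and at least half of $S$ consists of non-outliers. Each of these has $|\langle x_i,v_b\rangle|\ge3\tau-\tau-1\ge\tau$ for its own label $b$.

By (6), the $d$ largest eigenvalues of $\Gamma$ sum to at most $5A\tau^2$. The remaining eigenvalues are therefore at most $\tau^2/(4k)$, and
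$$\frac{\tau^2}2\le\sum_bv_b^\top\Gamma v_b\le5A\tau^2\sum_b\|\Pi_E\beta_b^*\|^2+\frac{\tau^2}4 .$$
So the round increases $\sum_b\|\Pi_U\beta_b^*\|^2$ by at least $1/(20A)\ge k/d$. If all $d$ rounds are of this kind, the sum reaches $k$ and every regressor lies in $U$. Otherwise the conclusion holds at some round, and it persists because $U$ only grows. ∎

We now prove the theorem. Let $\varepsilon_1\le w/4$ be an outlier fraction allowed by Theorem 2 for both $1$ and $k-1$ components, with class fraction $w/2$. Put $M=M(\varepsilon_1/(2k))$ and $\zeta=\alpha/(16M^2)$. Take $\varepsilon\le\varepsilon_1/2$ small enough for Lemma 6, and compute $U$.

For each $\beta$ in a $\zeta$-net of the unit ball of $U$, split the sample into
$$O_1=\{i:\ |y_i-\langle x_i,\beta\rangle|\le3M\zeta\},\qquad O_2=[n]\setminus O_1 .$$
Run the estimator of Theorem 2 with one component on $O_1$ and with $k-1$ components on $O_2$. Among the boundedly many resulting $k$-tuples, output one that minimizes $Q$.

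Since $\rho\le2$, we may assume that $\eta$ is below a small constant, and in particular that $\eta\le\zeta$. Some net point $\beta$ is within $2\zeta$ of a regressor, say $\beta_1^*$. Apply Lemma 1 to the $k$ vectors $\beta_b^*-\beta$. Outside $\varepsilon_1n/2$ indices, the residuals $|y_i-\langle x_i,\beta\rangle|$ are at most $3M\zeta$ on $I_1$, and at least $(\alpha-2\zeta)/M-\zeta>3M\zeta$ on the other classes.

Thus $O_1$ and $O_2$ are instances with parameters $(1,w/2,\varepsilon_1,\eta)$ and $(k-1,w/2,\varepsilon_1,\eta)$. Theorem 2 and Lemma 2 give $\rho_1(\hat\theta)\lesssim\eta$. For small $\eta$ this is below $\alpha/2$, so $\rho=\rho_1$. ∎

## D Proof of Theorem 4

Let $\varepsilon(\alpha)\le w/4$ and $C(\alpha)$ be an outlier fraction and an error constant valid in Theorem 2, for class fraction $w/2$ and any number of components up to $k$. In the Gaussian case, let them also be valid in Theorem 3.

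Put $\kappa=1/(6M_0^4)$ and $a_1=1/2$. For $j=1,\dots,k^2$, define
$$\alpha_j=\frac{a_j^2}2,\quad\varepsilon_j=\varepsilon(\alpha_j),\quad M_j=M\Big(\frac{\varepsilon_j}{4k}\Big),\quad a_{j+1}=\min\Big\{\frac{\kappa}{C(\alpha_j)M_j},\ \frac{a_j}{8M_j^2}\Big\}.$$
Let $\varepsilon=\min_j\varepsilon_j/2$.

**One round.** Given $\theta=(\beta_1,\dots,\beta_k)$, put $s=2M_0Q(\theta)$. If $s=0$, keep $\theta$. Otherwise let $r_j=2s/a_j$, and do the following for all $c,k'\in[k]$ and $j\in[k^2]$.

1. Form $y_i'=(y_i-\langle x_i,\beta_c\rangle)/r_j$. If $k'<k$, drop the samples with $|y_i'|>2M_j$.
2. Run the estimator of Theorem 2 with $k'$ components and separation $\alpha_j$. In the Gaussian case with $k'=k$, use that of Theorem 3 instead.
3. For each output $\hat\beta$, add $\beta_c+r_j\hat\beta$ to a pool that initially holds $\beta_1,\dots,\beta_k$.

The new iterate $\theta'$ is a $k$-tuple from the pool, with repetitions allowed, that minimizes $Q$.

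**Analysis.** We show that
$$\rho_1(\theta')\le\rho_1(\theta)/2+C\eta .\tag{7}$$
Starting from $\theta=0$, this proves the theorem.

If $\rho_1(\theta)\le2M_0\eta$, then (7) follows from Lemma 2, because $\theta$ remains a candidate. Otherwise Lemma 2 gives $\eta\le\rho_1(\theta)\le s\le3M_0^2\rho_1(\theta)$.

The $k^2$ sets $[a_{j+1},a_j)\cup(1/a_j,1/a_{j+1}]$ are disjoint. Fix $j$ such that the $j$th set contains none of the ratios $\|\beta_b^*-\beta_{b'}^*\|/s$. Fix $b$, and choose $c$ with $\|\beta_b^*-\beta_c\|\le s$.

Call a regressor *near* if it is within $s/a_j$ of $\beta_b^*$. The others are *far*, and their distance from $\beta_b^*$ exceeds $s/a_{j+1}$. As *representatives*, choose a maximal set of near regressors that contains $\beta_b^*$ and has pairwise distances at least $a_js$. Let $k'$ be its size. By the choice of $j$, each near regressor is within $a_{j+1}s$ of a representative.

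Under the map $\beta\mapsto(\beta-\beta_c)/r_j$, the near regressors land in the unit ball and the representatives become $\alpha_j$-separated. The far regressors get norm above $3M_j^2$, and the noise bound becomes $\eta/r_j\le1$.

Apply Lemma 1 to the rescaled regressors, and to the differences between near regressors and their representatives. Outside $\varepsilon_jn/2$ indices:

- samples from far classes have $|y_i'|>2M_j$;
- samples from near classes have $|y_i'|\le2M_j$, and fit their rescaled representative to within $\eta'=(\eta+M_ja_{j+1}s)/r_j$.

There are no far classes when $k'=k$. In all cases, then, step 2 receives an $\alpha_j$-separated instance with parameters $(k',w/2,\varepsilon_j,\eta')$. This instance is complete if $k'=k$ and the original instance is complete.

Hence the pool contains a point within $C(\alpha_j)r_j\eta'\le C\eta+\kappa s$ of $\beta_b^*$. This holds for every $b$, so Lemma 2 gives $\rho_1(\theta')\le3\kappa M_0^4\rho_1(\theta)+C\eta$, which is (7). ∎

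## E Proof of Theorem 5

### E.1 Construction

Let $G\sim\mathcal N(0,1)$ have density $\varphi$, and let $h_l$ be the orthonormal Hermite polynomials. Any $m$ distinct nodes define a quadrature rule that computes $\mathbb Ef(G)$ exactly for $\deg f<m$. Its weights are the expectations of the Lagrange basis polynomials, so they depend continuously on the nodes. At the Gauss–Hermite nodes they are positive.

After a small shift, we therefore obtain distinct nonzero nodes $t_1,\dots,t_m$ and $\delta>0$ such that the nodes $st_j$ have positive weights $\pi_j(s)$ for all $s\in[1,1+\delta]$.

Put $c=\min_j|t_j|$ and $\beta_j^*=cv/t_j$. Draw $s$ uniformly from $[1,1+\delta]$, draw $z=j$ with probability $\pi_j(s)$, and set $g=st_z$. Let
$$x=gv+x^\perp,\qquad y=\langle x,\beta_z^*\rangle+e,$$
where $x^\perp$ is standard Gaussian on $v^\perp$ and $e$ is uniform on $[-\eta,\eta]$, independently of each other and of $(s,z)$. Then $y=cs+e$, and $\mathbb E[h_l(g)\mid s]=0$ for $1\le l<m$.

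The density $f_0$ of $g$ is bounded and compactly supported, so $f_0\le B\varphi$ for some $B\ge2$ depending only on $m$. The law of $x$ thus has density at most $B$ relative to $\mathcal N(0,I_p)$, and is regular. This defines $\mathbb P_v$ when $m=k$.

When $m=k-1$, draw $(g,z)$ as above with probability $1/B$. Otherwise draw $g$ from the density proportional to $\varphi-f_0/B$, and set $z=k$, with $\beta_k^*=0$. Now $g$, and hence $x$, is standard Gaussian. For $1\le l<m$, $h_l(g)$ has mean zero overall and on $\{z<k\}$, so it also has mean zero on $\{z=k\}$.

In both cases, the separation and the label probabilities are positive numbers depending only on $k$. Put $\psi_l(y)=\mathbb E[h_l(g)\mid y]$ and $\lambda_l=\mathbb E\psi_l(y)^2$. Then
$$\lambda_0=1,\qquad\lambda_l=0\ \ (1\le l<m),\qquad\lambda_l\le\mathbb Eh_l(g)^2\le B .$$
On functions that are polynomial in $x$, expectation under $\mathbb P_v$ is the $L^2(\mathbb P_0)$ pairing with $\sum_l\psi_l(y)h_l(\langle x,v\rangle)$. Terms of different degrees are orthogonal. The degree-$l$ terms for $v$ and $v'$ have inner product $\lambda_l\langle v,v'\rangle^l$.

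### E.2 Part 1 of the Theorem

The joint density of $(g,y)$ is at most $B\varphi(g)/(2\eta)$, and $y$ has bounded support. The likelihood ratio $\mathcal L_v=d\mathbb P_v/d\mathbb P_0$ therefore satisfies $\mathbb E_0\mathcal L_v^2\le C/\eta\le Cp$, and it equals the series above.

Let $r=p^{-1/2+\zeta/(2m)}$, which is at most $1/2$ for large $p$. Independent uniform unit vectors have $|\langle v,v'\rangle|>r$ with probability at most $2e^{-pr^2/2}$. So there is a set $\mathcal V$ of $\lfloor\exp(p^{\zeta/m}/4)\rfloor$ unit vectors with all pairwise inner products in $[-r,r]$. For distinct $v,v'\in\mathcal V$ and large $p$,
$$|\mathbb E_0(\mathcal L_v-1)(\mathcal L_{v'}-1)|\le2Br^m\le1/(4n).$$

Fix a query $f$, and put $a_v=\mathbb E_{\mathbb P_v}f$ and $a_0=\mathbb E_0f$. Call $v\in\mathcal V$ *exposed* if $(a_v-a_0)^2>\operatorname{Var}_0(f)/(2n)$. Suppose $N$ vectors are exposed. Pairing $f-a_0$ with a signed sum of their functions $\mathcal L_v-1$ and applying Cauchy–Schwarz gives
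$$\frac{N^2}{2n}\le CpN+\frac{N^2}{4n},\qquad\text{so}\qquad N\le4Cnp .$$
If $v$ is not exposed, then
$$2n(a_v-a_0)^2\le a_0(1-a_0)\le a_v(1-a_v)+|a_v-a_0|,$$
so $a_0$ is a permitted answer under $\mathbb P_v$.

Let the oracle answer $a_0$ whenever this is permitted, and fix the algorithm's random choices. Consider the run in which every answer is $a_0$. All vectors not exposed by its queries produce this run, and hence the same output.

One regressor equals $v$ up to a fixed sign, and points of $\mathcal V$ are at distance at least $1$. So that output is correct for at most $k$ vectors. With $q$ queries, the algorithm succeeds for at most $4Cnpq+k$ vectors. Averaging over its random choices gives $4Cnpq+k\ge|\mathcal V|/2$, which proves the claim. ∎

### E.3 Part 2 of the Theorem

Let $D=p^{\zeta/m}$. By the expansion in E.1 and Cauchy–Schwarz, the squared difference of means divided by the null variance is at most
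$$\sum_{0<l_1+\dots+l_n\le D}\ \Big(\prod_{i=1}^n\lambda_{l_i}\Big)\,\mathbb E_{v,v'}\langle v,v'\rangle^{l_1+\dots+l_n}.$$
A nonzero term of total degree $d$ has at most $d/m$ nonzero indices. There are at most $2^dn^{d/m}$ such terms. In each, the product is at most $B^d$ and the expectation lies in $[0,(d/p)^{d/2}]$. The sum is therefore at most
$$\sum_{d\ge1}\big(2Bn^{1/m}\sqrt{D/p}\big)^d\le\sum_{d\ge1}\big(2Bp^{-\zeta/(2m)}\big)^d=o(1).\qquad∎$$

## F Proofs of Technical Lemmas

### F.1 Proof of Lemmas 1 and 2

By (A1) and (A2), for large $M$ the inequalities of Lemma 1 fail with probability at most $\delta/2$ for each $v$. The sets on which they hold form a class of VC dimension $O(p)$. The uniform law of large numbers [25] proves Lemma 1.

For the upper bound in Lemma 2, apply Lemma 1 to the difference between each $\beta_b^*$ and its nearest $\beta_c$. The exceptional indices and the outliers number at most $wn/2$ in total.

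For the lower bound, let $b$ attain $\rho_1(\theta)$. At most $wn/2$ indices of $I_b$ have smallest residual above $Q(\theta)$. At most $wn/4$ have $|\langle x_i,\beta_b^*-\beta_c\rangle|<\rho_1(\theta)/M_0$ for some $c$. Any remaining index gives $\rho_1(\theta)/M_0\le Q(\theta)+\eta$. ∎

### F.2 Proof of Lemma 3

For any orthogonal projection $\Gamma$, the identity $1-\|\Gamma u\|^2=(1-\|u\|^2)+\|u-\Gamma u\|^2$ shows that
$$f\in\mathcal C_j\ \Longrightarrow\ f\circ\Gamma\in\mathcal C_j .\tag{8}$$

Let $\Pi$ project onto the given subspace, let $(e_a)$ be an orthonormal basis of it, and put $v=u-\Pi u$. Let $L_\pm$ attain $\|S+H\|_\circ$, and set $\omega=(L_++L_-)(\|v\|^2)$. Split $H=H^{(0)}+H^{(1)}+H^{(\ge2)}$ according to the degree in $x-\Pi x$.

**A bound on $\omega$.** By (8), the functionals $f\mapsto L_\pm(f\circ\Pi)$ are admissible. They represent $S+H^{(0)}$, so
$$\|S+H^{(0)}\|_\circ\le\|S+H\|_\circ-\omega .$$
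In each dimension up to $k$, fix a basis of the forms of degree $m$ consisting of $m$th powers of unit linear forms. Each such power has $\|\cdot\|_\circ\le1$. Hence $\|H^{(0)}\|_\circ\le C_k\|H\|_F$, and the triangle inequality gives
$$\omega\le\|S+H\|_\circ-\|S\|_\circ+C_k\|H\|_F .\tag{9}$$

**The low-order parts.** Expanding in the basis $(e_a)$ writes $H^{(0)}+H^{(1)}$ as a sum of at most $k^m+mk^{m-1}$ products of unit linear forms, with coefficients at most $\|H\|_F$ in absolute value. Thus $\|H^{(0)}+H^{(1)}\|_\dagger\le C_k\|H\|_F$.

**The remaining part.** We have $H^{(\ge2)}=(S+H)^{(\ge2)}$. Expand
$$\langle x,u\rangle^m=\Big(\sum_a\langle x,e_a\rangle\langle u,e_a\rangle+\langle x,v\rangle\Big)^m$$
and apply $L_+-L_-$. This writes $H^{(\ge2)}$ as a sum of at most $(k+1)^m$ terms. Each is a product of $m-j$ unit linear forms and a form
$$G(x)=(L_+-L_-)\big(q(u)\langle x,v\rangle^j\big),\qquad j\ge2,$$
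where $q=q_1\cdots q_{m-j}$ is a product of unit linear forms in $u$.

We claim that $\|G\|_\circ\le\omega$. For $L\in\{L_+,L_-\}$, consider the two functionals $f\mapsto\frac14L\big((1\pm q)^2f(v)\big)$ on $\mathcal P_j$. They are admissible by (8), because $2(m-j)+(2j-2)=2m-2$. Their difference is $f\mapsto L(qf(v))$. Grouping the four functionals by sign gives
$$\|G\|_\circ\le\tfrac12(L_++L_-)\big((1+q^2)\|v\|^2\big).$$
Moreover,
$$1-q^2=\sum_l(q_1\cdots q_{l-1})^2\big[(1-\|u\|^2)+(\|u\|^2-q_l^2)\big].$$
Since $j\ge2$, this shows that $(1-q^2)\|v\|^2\in\mathcal C_m$, and the claim follows.

Altogether, $\|H\|_\dagger\le(k+1)^k\omega+C_k\|H\|_F$. Combining this with (9) proves the lemma. ∎

### F.3 Proof of Lemma 4

Let $\sigma_i$ be independent random signs. For $1\le m\le k$, define
$$\mathcal R_m=\mathbb E\sup_{\deg H=m,\ \|H\|_\dagger\le1}\Big|\frac1n\sum_i\sigma_iH(x_i)\Big|.$$

**Lemma 7.** *Under (A1), $\|H(x)\|_{L^{4/3}}\le C\|H\|_\dagger$ for all forms of degree between $1$ and $k$. Moreover, $\mathcal R_m\to0$ as $n/N_k(p)\to\infty$, uniformly in $p$ and in the design.*

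We prove this in F.4. For a 1-Lipschitz function $\phi$ with $\phi(0)=0$, symmetrization and contraction [20] give
$$\mathbb E\sup_{\deg H=m,\ \|H\|_\dagger\le B}\Big|\frac1n\sum_i\phi(H(x_i))-\mathbb E\phi(H(x))\Big|\le4B\mathcal R_m .\tag{10}$$
By Markov's inequality, this supremum is below any prescribed constant, with any prescribed probability less than one, once $n\ge CN_k(p)$.

For (a), choose $t$ with $Kt^{1/K}\le w/8$, and put $c_0=tw/16$. Normalize $\|H\|_F=1$. We may assume $\|H\|_\dagger\le c_0/\delta$, since otherwise (a) is trivial. Let $\phi(z)=\min\{|z|,t\}$, so that $\mathbb E\phi(H(x))\ge t(1-w/8)$ by (A2). When the deviation in (10) is at most $c_0$,
$$\frac1n\sum_{i\in S}|H(x_i)|\ge t(1-w/8)-c_0-t(1-w/4)=c_0 .$$

For (b) and (c), normalize $\|H\|_\dagger=1$ and let $\phi(z)=(|z|-\tau)_+$. By Lemma 7, $\mathbb E\phi(H(x))\le C\tau^{-1/3}\le\delta/3$ for large $\tau$. When the deviation in (10) is at most $\delta/3$, every $S$ satisfies
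$$\frac1n\sum_{i\in S}|H(x_i)|\le\tau|S|/n+2\delta/3 .$$
This gives (c), and it gives (b) for any $\varepsilon\le\delta/(6\tau)$. ∎

### F.4 Proof of Lemma 7

Write $f\preceq g$ if $g-f$ is a sum of squares of polynomials in $u$. We use two published results.

- *Certifiability* [10, Theorem 1.6]. If $x'$ is centered and its unit linear forms have sub-Gaussian norm at most $K'$, then $\mathbb E\langle x',u\rangle^{2j}\preceq(CK'^2j)^j\|u\|^{2j}$, with $C$ universal.
- *Matrix Khintchine inequality* [24]. For symmetric $d\times d$ matrices $B_i$, we have $\mathbb E\|\sum_i\sigma_iB_i\|\le\big(2\log(2d)\,\|\sum_iB_i^2\|\big)^{1/2}$.

A *word* of length $r$ is a tensor product $Z$ of $r$ factors, each equal to the variable $u$ or to a fixed unit vector. Let $\Sigma_r=I+\mathbb E\,x^{\otimes r}(x^{\otimes r})^\top$. Every word of length $r\le k$ satisfies
$$Z^\top\Sigma_rZ\preceq C\|Z\|^2 .\tag{11}$$
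Indeed, if $u$ occurs $j$ times, then $\|Z\|^2=\|u\|^{2j}$ and $\langle x^{\otimes r},Z\rangle^2=f(x)\langle x,u\rangle^{2j}$, where $f\ge0$ and $\mathbb Ef^2\le C$. This settles $j=0$. For $j\ge1$, reweight the law of $x$ in proportion to $1+f$, and multiply by an independent sign. The result is centered, and by Cauchy–Schwarz it is sub-Gaussian with constant norm. Certifiability now gives (11).

**A factorization criterion.** Let $W$ be a symmetric tensor of order $m\ge2$, and fix $1\le r<m$. Suppose that linear maps $A_1,A_2$ into a Hilbert space satisfy
$$\langle W,Z_1\otimes Z_2\rangle=\langle A_1Z_1,A_2Z_2\rangle,\qquad\|A_sZ_s\|^2\preceq t_s\|Z_s\|^2\quad(s=1,2),$$
for all words $Z_1,Z_2$ of lengths $r$ and $m-r$. Then
$$|\langle W,H\rangle|\le\sqrt{t_1t_2}\,\|H\|_\dagger .\tag{12}$$

To see this, rescale so that $t_1=t_2=1$. It suffices to treat atoms, and products of unit linear forms are handled by Cauchy–Schwarz. Otherwise $H=G\prod_l\langle\cdot,e_l\rangle$, where $G$ has degree $j\ge2$ and is represented by $L_\pm$ with $(L_++L_-)(\|u\|^2)\le1$. Then
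$$\langle W,H\rangle=(L_+-L_-)\langle W,Z_1\otimes Z_2\rangle,$$
where the factors of $Z_1\otimes Z_2$ are the $e_l$ and $j$ copies of $u$. As $W$ is symmetric, we may put $a$ copies of $u$ in $Z_1$ for some $1\le a\le j-1$. Now
$$\pm2\langle W,Z_1\otimes Z_2\rangle\preceq\|A_1Z_1\|^2+\|A_2Z_2\|^2\preceq\|u\|^{2a}+\|u\|^{2(j-a)} .$$
The difference between the outer terms vanishes at the origin and has degree at most $2j-2$. Also, $\|u\|^2-\|u\|^{2b}\in\mathcal C_j$ for $1\le b\le j-1$. Hence $\|u\|^2\pm\langle W,Z_1\otimes Z_2\rangle\in\mathcal C_j$, and applying $L_\pm$ proves (12).

**The moment bound.** Degree one follows from (A1). For $m\ge2$, let $\mathbb Eh(x)^4\le1$ and $W=\mathbb E\,h(x)x^{\otimes m}$. Use the maps $A_1Z_1=h(x)\langle x,Z_1\rangle$ and $A_2Z_2=\langle x^{\otimes(m-1)},Z_2\rangle$ into $L^2$. We may take $t_1=\|\mathbb E\,h^2xx^\top\|\le C$ by Cauchy–Schwarz, and $t_2=C$ by (11). So $|\mathbb E\,h(x)H(x)|\le C\|H\|_\dagger$, and duality gives the $L^{4/3}$ bound.

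**The Rademacher average.** Let $W=\sum_i\sigma_ix_i^{\otimes m}$. For $m\le2$, we have $n\mathcal R_m\le\mathbb E\|W\|\lesssim\sqrt{np}+p$, by Bernstein's inequality and a net of the sphere [25].

Now let $3\le m\le k$, and put
$$\ell=\log n,\qquad\bar p=p+\ell,\qquad\vartheta=\ell^{3/2}\bar p^{\,k/2}/n .$$
If $n=tN_k(p)$ with $t\ge3$, then $\ell\lesssim\log t\cdot\log p$ and $\bar p\lesssim p\log t$. So $\vartheta\to0$ uniformly in $p$ as $t\to\infty$. We assume $\vartheta\le1$ and prove $\mathcal R_m\lesssim\sqrt\vartheta$. All matrices below have dimension at most $n^k$.

Let $\mu=\max_i\|x_i\|^2$ and $\kappa=\max_{i\ne j}|\langle x_i,x_j\rangle|$. By (A1) and a net, $\|x\|$ has $L^q$ norm $O(\sqrt{p+q})$ for all $q\ge1$. Conditioning on $x_j$, the variable $\langle x_i,x_j\rangle$ has $L^q$ norm $O(\sqrt{q(p+q)})$. Taking $q$ of order $\ell$ shows that, in every fixed $L^s$ norm,
$$\mu\lesssim\bar p,\qquad\kappa\lesssim\sqrt{\bar p\,\ell}.$$

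For a given $r$, put $Y_i=\Sigma_r^{-1/2}x_i^{\otimes r}$, $B_i=Y_iY_i^\top$ and $\Lambda_r=\|\sum_iB_i\|$. Then $\|\mathbb EB_i\|\le1$ and $\|\sum_iB_i^2\|\le\mu^r\Lambda_r$. The Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\Big\|\sum_i\sigma_iB_i\Big\|\lesssim(\ell\,\bar p^{\,r}\,\mathbb E\Lambda_r)^{1/2}.\tag{13}$$
By symmetrization, $\mathbb E\Lambda_r\le n+C(\ell\bar p^{\,r}\mathbb E\Lambda_r)^{1/2}$. Hence
$$\mathbb E\Lambda_r\lesssim n+\ell\,\bar p^{\,r}.\tag{14}$$

*Even order, $m=2r$.* Let $\Phi=\sum_i\sigma_iB_i$. Apply (12) with $A_1=\Sigma_r^{1/2}$ and $A_2=\Phi\Sigma_r^{1/2}$. By (11), (13) and (14),
$$n\mathcal R_m\lesssim\mathbb E\|\Phi\|\lesssim n\sqrt\vartheta .$$

*Odd order, $m=2r+1$.* Take $A_1=I$ on $\mathbb R^p$ and $A_2Z=\sum_i\sigma_i\langle x_i^{\otimes2r},Z\rangle x_i$. Split $Z=Z'\otimes Z''$ into two words of length $r$, and put $f=\Sigma_r^{1/2}Z'$ and $g=\Sigma_r^{1/2}Z''$. Then
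$$\|A_2Z\|^2=\sum_i\|x_i\|^2\langle x_i^{\otimes2r},Z\rangle^2+(f\otimes g)^\top\Psi\,(g\otimes f),\qquad\Psi=\sum_{i\ne j}\sigma_i\sigma_j\langle x_i,x_j\rangle\,B_i\otimes B_j .$$
The first sum is $\preceq\mu\Lambda_{2r}\,Z^\top\Sigma_{2r}Z$. Since $g\otimes f$ is a coordinate permutation of $f\otimes g$, the second term is $\preceq\|\Psi\|\,\|f\|^2\|g\|^2$. By (11), we may take $t_2=C(\mu\Lambda_{2r}+\|\Psi\|)$.

To bound $\Psi$, condition on the covariates. For a uniformly random set $I\subseteq[n]$ we have $\Psi=4\,\mathbb E_I\Psi_I$, where
$$\Psi_I=\sum_{i\in I}\sigma_iB_i\otimes G_i,\qquad G_i=\sum_{j\notin I}\sigma_j\langle x_i,x_j\rangle B_j .$$
Fix $I$. The Khintchine inequality in the signs $(\sigma_i)_{i\in I}$ bounds the conditional mean of $\|\Psi_I\|$ by $C(\ell\mu^r\Lambda_r)^{1/2}\max_{i\in I}\|G_i\|$. Applied to the block-diagonal matrix with blocks $G_i$, it also gives $\mathbb E_\sigma\max_{i\in I}\|G_i\|\lesssim\kappa(\ell\mu^r\Lambda_r)^{1/2}$. Thus $\mathbb E_\sigma\|\Psi\|\lesssim\ell\kappa\mu^r\Lambda_r$.

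Finally, (12), (14) and the Jensen and Cauchy–Schwarz inequalities give
$$n\mathcal R_m\lesssim\big(\bar p\,(n+\ell\bar p^{\,2r})\big)^{1/2}+\big(\ell^{3/2}\bar p^{\,r+1/2}(n+\ell\bar p^{\,r})\big)^{1/2}\lesssim n\sqrt\vartheta .\qquad∎$$
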